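# Partial Pre-Cancellation Achieves Capacity in New Regimes of the Complex Gaussian Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive interference channel, one of the two transmitters knows both messages. We study the complex Gaussian channel with cross gain $a\in\mathbb C$ at the cognitive receiver and $b\ge1$ at the primary receiver. Rini, Kurniawan and Goldsmith gave a condition under which the "strong interference" outer bound is the capacity region. Using a new outer bound, we show that their condition is also necessary. We then determine the capacity region under an explicit, strictly weaker condition, and also for every $|a|\ne1$ when the cognitive power is sufficiently small. For all $a$, all $b\ge1$ and all powers, we find the largest primary rate compatible with the maximal cognitive rate.

**Index Terms:** cognitive interference channel, capacity, binning, strong interference, corner point, I-MMSE.

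## I. Introduction

A radio that knows the message of a licensed user can relay that message and pre-code against it. The *cognitive interference channel* [1] models this situation: the *primary* transmitter knows its own message, and the *cognitive* transmitter knows both.

The capacity of the Gaussian channel is known in "weak interference", $b\le1$ [2]. For $b\ge1$, the "strong interference" outer bound [3] is achieved by superposition coding in the "very strong interference" regime [4], and by binning in the "primary decodes cognitive" regime [5]. Rini, Kurniawan and Goldsmith [6] enlarged the union of these regimes by switching between the two schemes along the boundary. A broadcast outer bound gives capacity when $a=0$ and $b$ is large [7] (see also [8], [9]). For all parameters, capacity is known to within one bit [10].

The binning scheme of [5] may cancel the interference only in part, which trades cognitive rate for primary rate. We prove a converse that matches this trade-off under a closed-form condition. For $b\ge1$ it has the following consequences.

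- The condition of [6] is necessary and sufficient for the "strong interference" bound to be tight (Th. VI.2). The obstructions in [5, Lem. V.1] and [6] concern particular Gaussian schemes, whereas ours applies to all codes.
- The corner point at the maximal cognitive rate is determined for all parameters (Th. VI.3).
- The whole capacity region is determined in an explicit regime that strictly contains that of [6] (Th. VI.5). The regime includes open sets of complex channels on which the "strong interference" bound is loose.
- For fixed $b$, $P_2$ and $|a|\ne1$, the capacity region is determined for all sufficiently small $P_1$ (Th. VI.7).

The converse moves an auxiliary receiver along a path and differentiates mutual information by the formula of [11], [12]. It also correlates the receiver noises, following Sato [13]. Paths of Gaussian channels were used for broadcast converses in [14], and auxiliary receivers in [15]. For the corner points of the classical interference channel, see [16], [17].

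**Paper Organization:** Sec. II defines the channel and Sec. III recalls earlier results. Secs. IV and V give the inner and outer bounds. Sec. VI proves the capacity results, Sec. VII gives examples, and Sec. VIII concludes.

**Notation**

- Logarithms are natural, $\bar z$ is the conjugate of $z$, and $z^+=\max\{\Re z,0\}$.
- For random vectors in $\mathbb C^n$, $\langle A,B\rangle=\frac1n\mathbb E[B^\dagger A]$ and $\|A\|^2=\langle A,A\rangle$.

## II. Channel Model

The Gaussian cognitive interference channel (G-CIFC) in standard form is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
where the noises are proper complex Gaussian with unit variance. Throughout, $a\in\mathbb C$, $b\ge1$ and $P_1,P_2>0$.

The messages $W_1,W_2$ are independent and uniform. A code of length $n$ has inputs $X_1(W_1,W_2)$ and $X_2(W_2)$ with $\|X_j\|^2\le P_j$, and receiver $j$ decodes $W_j$. A pair $(R_1,R_2)$ is achievable if it is a limit of rates of codes with vanishing average error probability. These pairs form the capacity region.

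Put $b_1=1$, $b_2=b$ and $\Delta=(1-ab)\sqrt{P_2}$. A *correlation* is a number $c\in\mathbb C$ with $|c|^2\le P_1$. It determines
$$p=P_1-|c|^2,\quad s_1=c+a\sqrt{P_2},\quad s_2=bc+\sqrt{P_2},\quad H_j=1+b_j^2p+|s_j|^2.\tag{1}$$
Both $H_1$ and $H_2$ are affine in $(\Re c,\Im c)$. In particular, $H_2=1+b^2P_1+P_2+2b\sqrt{P_2}\,\Re c$.

## III. Known Results for the G-CIFC

Let $\mathcal P(c)$ be the set of nonnegative pairs with
$$R_1\le\log(1+p),\qquad R_1+R_2\le\log H_2.$$
Its *corner* is the pair at which both bounds are equalities.

**Theorem III.1 ("Strong interference" outer bound [3]).** The capacity region is contained in $\mathcal R_{\rm SI}=\bigcup_{0\le c\le\sqrt{P_1}}\mathcal P(c)$.

Define
$$F_1(c)=H_1-H_2,\qquad F_2(c)=(1+p)|\Delta|^2-(b^2-1)H_1.$$
Call $c$ *tight* if $F_1(c)\ge0$ or $F_2(c)\ge0$.

**Theorem III.2 (Capacity by superposition coding and binning [6]).** If every $c\in[0,\sqrt{P_1}]$ is tight, the capacity region is $\mathcal R_{\rm SI}$.

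In the regime of [4] the first inequality holds on the whole interval, and in that of [5] the second does. On this interval $F_1$ is affine and $F_2$ is concave. The hypothesis therefore says that the subinterval $\{F_1<0\}$ is empty or has $F_2\ge0$ at both ends. The statement in [6] is such an endpoint test, with $c=\sqrt{(1-\alpha)P_1}$. As in its proof, we take the switching point to be the zero of $F_1$.

## IV. Inner Bound

Let $C,S$ be independent unit Gaussians, and put $X_2=\sqrt{P_2}S$ and $X_1=\sqrt p\,C+cS$. For $L\in\mathbb C$, set
$$\nu=1+p|L|^2,\quad e_j=s_j-b_jpL,\quad D_j=\nu+|e_j|^2,\quad r_1=\log\frac{H_1}{D_1},\quad r_2=\log D_2.$$

**Theorem IV.1 (Achievable schemes [4], [5]).** For every $c$, superposition coding achieves
$$R_1\le\log(1+p),\qquad R_1+R_2\le\log\min\{H_1,H_2\}.\tag{2}$$
For every $c$ and $L$ with $r_1\ge0$, binning achieves
$$R_1\le r_1,\qquad R_2\le r_2,\qquad R_1+R_2\le\log H_2.\tag{3}$$

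The bounds in (3) are $I(U_{1c};Y_1)-I(U_{1c};X_2)$, $I(X_2;Y_2,U_{1c})$ and $I(U_{1c},X_2;Y_2)$ from [5, (5)], with $U_{1c}=\sqrt p\,C+pLS$.

Let $\mathcal R$ be the closed convex hull of all the regions (2) and (3). It contains $(0,\log H^*)$, where $H^*=H_2(\sqrt{P_1})=\max_cH_2(c)$.

We shall use the quantities
$$g_j=b_j^2-\frac{|b_je_j-L|^2}{D_j},\quad \Gamma_j=\frac{|b_j+\bar s_jL|^2}{D_j},\quad \zeta_j=\frac{|e_j|^2}{D_j},\quad w_j=\frac{(b_j+\bar s_jL)e_j}{D_j}.$$
Since $b_j+\bar s_jL=b_j\nu+\bar e_jL$, expanding gives
$$H_j=D_j(1+pg_j),\quad \Gamma_j=|L|^2+\nu g_j,\quad |w_j|^2=\Gamma_j\zeta_j,\quad w_j-L=\frac{\nu(b_je_j-L)}{D_j}.\tag{4}$$
For $p>0$, therefore, $\log H_2-r_1-r_2$ has the sign of $g_2-g_1$.

From now on we take
$$L=\frac{s_1-\rho bs_2}{1+p-\rho(1+b^2p)},\qquad 0\le\rho<\rho_{\max}=\frac{1+p}{1+b^2p},\tag{5}$$
so that $e_1-L=\rho(be_2-L)$. The value $\rho=0$ is Costa's choice [18], and $\rho>0$ is partial pre-cancellation. Put
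$$t=\frac{\rho D_2}{D_1},\qquad z=\frac{\rho|be_2-L|^2}{D_2},\qquad d=|w_2-L|.$$
Then
$$w_1=(1-t)L+tw_2,\qquad g_1=1-tz,\qquad td^2=\nu^2z/D_1.\tag{6}$$
We have $\Delta=e_2-be_1$ and $|be_2-e_1|^2-|e_2-be_1|^2=(b^2-1)(D_2-D_1)$. With $be_2-e_1=(1-\rho)(be_2-L)$, this gives
$$(b^2-1)D_1-|\Delta|^2=D_2\,[\,z(2-t-\rho)+g_2-g_1\,].\tag{7}$$
At $\rho=0$ we have $g_1=1$, so (4) and (7) give
$$(1+p)D_1=H_2+F_1,\qquad (1+p)D_2=H_2+\frac{p}{1+p}F_2.\tag{8}$$

If $c$ is tight, the corner of $\mathcal P(c)$ thus lies in (2), or in (3) with $\rho=0$. Time sharing with $(0,\log H^*)$ then gives $\mathcal P(c)\subseteq\mathcal R$. The same inclusion is immediate when $p=0$.

## V. Outer Bound

Call a finite-valued triple $(W,C,S)$, with $C,S\in\mathbb C^n$, *admissible* if $W$ is independent of $S$ and
$$\|fC+gS\|^2\le|f|^2+|g|^2\quad\text{for all }f,g\in\mathbb C.$$
Write $X=(C,S)$. For $h=(f,g)$, put $hX=fC+gS$ and $T_h=hX+Z$, where $Z$ is independent unit Gaussian noise. Define
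$$\Phi(h)=\tfrac1nI(W;T_h),\qquad\Psi(h)=\tfrac1nI(X;T_h|W).$$
The two receivers correspond to $h_j=(b_j\sqrt p,\,s_j)$.

The gradient formula [12, Th. 1] states that along a smooth path $h(u)$,
$$\frac{d}{du}\frac1nI(X;T_h)=2\Re\langle h'\tilde X,h\tilde X\rangle,\qquad\tilde X=X-\mathbb E[X|T_h].$$
Write $\delta G=\mathbb E[G|T_h,W]-\mathbb E[G|T_h]$. Applying the formula with and without conditioning on $W$, and using orthogonality, we get
$$\frac{d}{du}\Phi(h)=2\Re\langle h'\delta X,h\,\delta X\rangle.\tag{9}$$
The derivatives of $\Phi$ and $\Psi$ are at most $2|h||h'|$ in modulus. Both functions are therefore locally Lipschitz, uniformly over $n$ and over admissible triples.

**Lemma V.1 (Reduction to a fixed correlation).** For every achievable pair there are a correlation $c$ and a sequence of admissible triples such that
$$(R_1,R_2)\in\mathcal P(c),\qquad R_1\le\liminf\Phi(h_1),\qquad R_2\le\liminf\Psi(h_2).$$
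We then say that the pair *has correlation* $c$.

*Proof.* For a code of length $n$, take $W=W_1$, $S=X_2/\sqrt{P_2}$, $c_n=\langle X_1,S\rangle$ and $p_n=P_1-|c_n|^2$. The power constraints give
$$\|f(X_1-c_nS)+gS\|^2\le p_n|f|^2+|g|^2.$$
Hence $X_1=\sqrt{p_n}\,C+c_nS$ with $(W,C,S)$ admissible, where $C=0$ if $p_n=0$.

By Fano's inequality, the following bounds hold up to $o(1)$, with $c_n$ in place of $c$. First, $R_1\le\Phi(h_1)$ and $R_2\le\Psi(h_2)$. Next, $R_1\le\frac1nI(W_1;Y_1|W_2)\le\log(1+p_n)$. Since $b\ge1$, we have $I(W_1;Y_1|W_2)\le I(W_1;Y_2|W_2)$. Adding $R_2\le\frac1nI(W_2;Y_2)$ gives $R_1+R_2\le\log H_2$.

Now pass to a subsequence on which $c_n$ converges, and use the Lipschitz bound. ∎

**Theorem V.2 (A new outer bound).** Let $p>0$, $b\ge1$ and $s_1,s_2\in\mathbb C$ be arbitrary, and let $L$ be given by (5). Suppose that $0<t<1$ and
$$|L|+\sqrt t\,d<\sqrt{\Gamma_1\zeta_2}.\tag{10}$$
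Then every admissible triple satisfies
$$\Phi(h_1)+t\,\Psi(h_2)\le r_1+t\,r_2.\tag{11}$$
In particular, for the parameters (1), every achievable pair with correlation $c$ satisfies $R_1+tR_2\le r_1+tr_2$.

*Proof.* We join $Y_1$ to a receiver for which $L$ is Costa's coefficient, and prove a differential inequality along the way.

*Step 1: the path.* For $0\le u\le t$, let $w(u)=L+u(w_2-L)$, so that $w(t)=w_1$. Consider the equation
$$\xi'=\frac{(1-u)d^2\,\xi}{\xi-|w|^2},\qquad\xi(t)=\Gamma_1\zeta_2.\tag{12}$$
Let $M=\sqrt{\Gamma_1\zeta_2}-\sqrt t\,d>|L|$ and $\xi_*(u)=(M+\sqrt u\,d)^2$. Then $\xi_*-|w|^2\ge M^2-|L|^2>0$, and also
$$\xi_*-|w|^2\ge(M+\sqrt u\,d)^2-(M+ud)^2\ge\sqrt u\,(1-u)\,d\sqrt{\xi_*}.$$
For $u>0$, the right side of (12) evaluated at $\xi_*$ is therefore at most $d\sqrt{\xi_*/u}=\xi_*'$. By comparison, the solution of (12), run backward from $u=t$, stays between $\xi_*$ and $\xi(t)$. So it exists on $[0,t]$, and $\eta=|w|^2/\xi<1$ there.

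Define
$$v=\zeta_2/\xi,\qquad m=vw,\qquad N=v-|m|^2=v(1-\zeta_2\eta)>0,$$
$$U=\sqrt{p/\nu}\,(C+\sqrt p\,LS),\qquad V=(S-\sqrt p\,\bar LC)/\sqrt\nu.$$
Admissibility gives
$$\|fU+gV\|^2\le p|f|^2+|g|^2.\tag{13}$$
Moreover, $h_jX=x_jU+y_jV$, where $x_j=(b_j+s_j\bar L)/\sqrt\nu$ and $y_j=e_j/\sqrt\nu$. By (10), $x_1\ne0$ and $y_2\ne0$.

The auxiliary receiver is $T=U+mV+\sqrt N Z$. Set
$$\varepsilon(u)=\frac1nI(W;T)-\log\frac{1+p/v}{\nu},\qquad\gamma=\Psi(h_2)-r_2.$$

*Step 2: the endpoints.* At $u=t$ we have $v=1/\Gamma_1$, $m=y_1/x_1$ and $N=1/|x_1|^2$. Thus $T$ is equivalent to $T_{h_1}$, and (4) gives $\varepsilon(t)=\Phi(h_1)-r_1$.

At $u=0$ we have $N/v=1-v|L|^2$, and the coefficient of $C$ in $T$ is $\sqrt{p/\nu}\,N/v$. Since $W$ is independent of $S$,
$$\frac1nI(W;T)\le\frac1nI(W;T|S)\le\log\Big(1+\frac{pN}{\nu v^2}\Big)=\log\frac{1+p/v}{\nu}.$$
Hence $\varepsilon(0)\le0$.

*Step 3: the derivative.* Take $\delta$ with respect to $T$, and put
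$$A=\frac{\delta U+m\,\delta V}{N},\qquad B=\delta V+\bar mA,\qquad J=\frac1v-\frac1{v+p}.$$
Then $\delta U=vA-mB$ and $\delta V=B-\bar mA$. By (9), the derivative of $\frac1nI(W;T)$ is $2\Re\langle m'\delta V,A\rangle-N'\|A\|^2$. Therefore
$$\varepsilon'=v'(J-\|A\|^2)+2\Re\langle m'B,A\rangle.\tag{14}$$

*Step 4: comparison with the primary receiver.* Let $\chi=\bar m/(\sqrt N\,\bar y_2)$, so that $1-|\chi|^2=v(1-\eta)/N>0$. Realize the noise of $T_{h_2}$ as $\chi Z+\sqrt{1-|\chi|^2}\,Z'$, with $Z'$ an independent unit Gaussian. Given $T$, the output $T_{h_2}$ is equivalent to $G+\sqrt{1-|\chi|^2}\,Z'$, where
$$G=x_2U+y_2V-\chi(U+mV)/\sqrt N.$$
We have $I(X;T_{h_2}|W)\le I(X;T)-I(W;T)+I(X;T_{h_2}|T,W)$. The Gaussian entropy bound then gives
$$\Psi(h_2)\le\log\frac{p+v}{N}-\frac1nI(W;T)+\log\Big(1+\frac{\|G-\mathbb E[G|T]\|^2-\|\delta G\|^2}{1-|\chi|^2}\Big).\tag{15}$$
Substituting $\delta U$, $\delta V$ and $x_2=y_2\bar w_2/\zeta_2$, we find
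$$\delta G=\kappa_1A+\kappa_2B,\qquad\kappa_1=\frac{y_2(\bar w_2-\bar w)}{\xi},\qquad\kappa_2=y_2\Big(1-\frac{w\bar w_2}{\xi}\Big).$$

By (13) and linear estimation, $\|G-\mathbb E[G|T]\|^2$ is at most its value when $U,V$ are independent Gaussians of variances $p$ and $1$. To compute that value, take $W=U$ in the Gaussian model. There $\delta V=-(\bar m/v)\delta U$ and $\|\delta U\|^2=pv/(p+v)$, so $B=0$ and $\|A\|^2=J$. Also $\operatorname{Var}(V|T,U)=N/v$, and the coefficient of $V$ in $G$ is $y_2(1-|\chi|^2)$. Thus, for every admissible triple,
$$\|G-\mathbb E[G|T]\|^2\le|y_2|^2(1-|\chi|^2)^2\frac Nv+|\kappa_1|^2J.$$

Put $\omega=1/[(1+|y_2|^2)(1-\eta)]$. Since $1+|y_2|^2(1-\eta)=ND_2/(v\nu)$, the argument of the last logarithm in (15) is at most
$$\frac{ND_2}{v\nu}\Big[1+\omega\big(|\kappa_1|^2J-\|\delta G\|^2\big)\Big].$$
Use $\log(1+x)\le x$ and drop the term $-\|\kappa_2B\|^2$. Then (15) becomes
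$$\gamma+\varepsilon\le\omega|\kappa_1|^2(J-\|A\|^2)-2\Re\langle\omega\bar\kappa_1\kappa_2B,A\rangle.\tag{16}$$

*Step 5: integration.* By construction, $(1-u)w'=w_2-w$ and $(1-u)\xi'=|w_2-w|^2/(1-\eta)$. Since $\omega|y_2|^2=\zeta_2/(1-\eta)$, it follows that
$$(1-u)v'=-\omega|\kappa_1|^2,\qquad(1-u)m'=\frac{v(w_2-w)}{1-\eta}\Big(1-\frac{w\bar w_2}{\xi}\Big)=\omega\bar\kappa_1\kappa_2.$$
By (14), the right side of (16) equals $-(1-u)\varepsilon'$. Hence $(\gamma+\varepsilon)/(1-u)$ is nonincreasing, and
$$\frac{\gamma+\varepsilon(t)}{1-t}\le\gamma+\varepsilon(0)\le\gamma.$$
This says that $\varepsilon(t)+t\gamma\le0$, which is (11). ∎

## VI. New Capacity Results

We first let $\rho$ tend to zero in the outer bound.

**Lemma VI.1 (Full cognitive rate).** If an achievable pair has correlation $c$ and $R_1=\log(1+p)>0$, then
$$R_1+R_2\le\log\Big(H_2+\max\Big\{F_1,\frac p{1+p}F_2\Big\}\Big).$$

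*Proof.* By (8), we must show that $R_2\le\log\max\{D_1,D_2\}$, with both terms evaluated at $\rho=0$.

Suppose that $D_2>D_1$, so that $\zeta_2>\zeta_1$. At $\rho=0$ we have $t=0$, $\Gamma_1>0$ and $|L|^2=|w_1|^2=\Gamma_1\zeta_1$. Thus (10) holds at $\rho=0$, and hence for all small $\rho>0$. For such $\rho$, Th. V.2 gives $R_1+tR_2\le r_1+tr_2$. Since $g_1\le1$, we have $r_1\le R_1$, and so $R_2\le r_2$. Now let $\rho\to0$.

Suppose instead that $D_2\le D_1$, and fix $\epsilon>0$. Move $s_2$ by at most $\epsilon$ to a value $s_2'$ for which $e_2'\ne0$. Let
$$k=\frac{|e_1|+\epsilon}{|e_2'|}\ge1,\qquad h_2'=k\,(b\sqrt p,\,s_2').$$
By data processing and the Lipschitz bound, $\Psi(h_2)\le\Psi(h_2')+O(\epsilon)$, uniformly over triples. The first argument applies to $h_2'$, because $|ke_2'|>|e_1|$. It gives $R_2\le\log(\nu+(|e_1|+\epsilon)^2)+O(\epsilon)$. Let $\epsilon\to0$. ∎

**Theorem VI.2 (Tightness of the "strong interference" bound).** For $0\le c<\sqrt{P_1}$, the corner of $\mathcal P(c)$ is achievable if and only if $c$ is tight. The capacity region equals $\mathcal R_{\rm SI}$ if and only if every $c\in[0,\sqrt{P_1}]$ is tight.

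*Proof.* Sufficiency was shown in Sec. IV. Suppose that the corner is achievable and has correlation $c'$. The two bounds defining $\mathcal P(c')$ force $|c'|\le c$ and $\Re c'\ge c$, so $c'=c$. Lem. VI.1 then shows that $c$ is tight. The second statement follows because the set of tight correlations is closed. ∎

**Theorem VI.3 (The corner point).** For all $a\in\mathbb C$, $b\ge1$ and $P_1,P_2>0$, the largest $R_2$ achievable together with $R_1=\log(1+P_1)$ is
$$\log\frac{H_2(0)+\min\big\{0,\ \max\{F_1(0),\ \frac{P_1}{1+P_1}F_2(0)\}\big\}}{1+P_1}.$$

*Proof.* Such a pair must have correlation $0$, so Lems. V.1 and VI.1 give the converse. By (8), the value is attained at $c=0$ by (2), or by (3) with $\rho=0$. ∎

By Th. VI.2, no coding scheme attains $\mathcal R_{\rm SI}$ outside the regime of [6]. To go beyond that regime we use $\rho>0$. Define
$$F_3(c)=\Big(1+\frac p2\Big)|\Delta|^2-(b^2-1)H_1+\frac{(H_2-H_1)^2}{2H_2}.$$

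**Lemma VI.4 (Range of partial pre-cancellation).** Suppose that $p>0$, that $c$ is not tight, and that $F_3(c)>0$. Then there is $\rho^*\in(0,\rho_{\max})$ such that, for all $\rho\in[0,\rho^*]$, condition (10) holds and
$$t<1,\qquad r_1>0,\qquad r_1+r_2\le\log H_2.$$
The last inequality is an equality at $\rho^*$.

*Proof.* Let $\mathcal J$ be the set of $\rho\in[0,\rho_{\max})$ with $g_2\ge g_1\ge\frac12$ and $t\le1$. Since $F_2<0$, (7) gives $g_2>g_1=1$ at $\rho=0$. So $\mathcal J$ contains all small $\rho$. Fix $\rho\in\mathcal J$.

*A bound on $z$.* The function $f(x,y)=((y-x)^+)^2/(2y)$ is homogeneous of degree one, and $0\le\partial_yf\le\frac12$ for $x,y>0$. As $H_2>H_1$, the hypothesis $F_3>0$ reads
$$(b^2-1)H_1-(1+p/2)|\Delta|^2<f(H_1,H_2).$$
Divide by $1+pg_1\ge1+p/2$ and use (4):
$$(b^2-1)D_1-|\Delta|^2<f\Big(D_1,\,D_2+\frac{p(g_2-g_1)}{1+pg_1}D_2\Big)\le f(D_1,D_2)+(g_2-g_1)D_2.$$
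Put $\beta=1-D_1/D_2$. Comparison with (7) shows that
$$\beta>0,\qquad 2z(2-t-\rho)<\beta^2.\tag{17}$$
Since $t-\rho=t\beta$ and $t\le1$, we have $2-t-\rho\ge\beta$. Hence $z<\beta/2$ and $g_1=1-tz>\frac12$. Also, by (17),
$$g_1\beta^2=\beta^2-tz\beta^2>2z(2-t-\rho)-z(t-\rho)\ge4z(1-t).\tag{18}$$

*Proof of (10).* Let $E=\Gamma_1\zeta_2+td^2-|L|^2$. By (6),
$$|w_1|^2=(1-t)|L|^2+t|w_2|^2-t(1-t)d^2.$$
By (4), $|w_j|^2=\Gamma_j\zeta_j$ and $\Gamma_2\ge\Gamma_1>0$. Therefore
$$(1-t)E\ge\Gamma_1(\zeta_2-\zeta_1)=\nu\Gamma_1\beta/D_1>0.\tag{19}$$
In particular, $t<1$ and $E>0$. By (4) and (19),
$$E\ge\nu g_1-\nu\Gamma_1/D_2\ge\nu g_1-(1-\beta)E/\beta,$$
so $E\ge\nu g_1\beta$. Multiply this by (19), and use (18) and (6):
$$E^2>4\Gamma_1\nu^2z/D_1=4\Gamma_1td^2\ge4\Gamma_1\zeta_2\,td^2.$$
Thus $(\sqrt{\Gamma_1\zeta_2}-\sqrt t\,d)^2>|L|^2$. Finally, $D_1\ge\nu$ gives $\beta\le\zeta_2$ and
$$td^2\le\nu z<\nu\beta/2<\nu g_1\zeta_2\le\Gamma_1\zeta_2.$$
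Taking square roots proves (10).

*The endpoint.* At $\rho=0$, (17) gives $|e_2|>|e_1|$. Hence $s_1-\rho_{\max}bs_2=\rho_{\max}(e_1-be_2)\ne0$, and $|L|\to\infty$ as $\rho\to\rho_{\max}$. On $\mathcal J$, however, $p|L|^2\le D_1\le H_1$. So $\mathcal J$ is compact.

Let $[0,\rho^*]$ be the component of $\mathcal J$ containing $0$. The inequalities $g_1>\frac12$ and $t<1$ are strict on $\mathcal J$, so $g_2=g_1$ at $\rho^*$. The statements about $r_1$ and $r_2$ follow from (4). ∎

**Theorem VI.5 (A new capacity result).** Suppose that every $c\in\mathbb C$ with $|c|^2\le P_1$ satisfies at least one of the following conditions:
$$c^+\text{ is tight},\qquad c\text{ is tight},\qquad F_3(c)>0.$$
Then the capacity region is $\mathcal R$.

The hypothesis of Th. III.2 is the special case in which the first condition always holds.

*Proof.* Take an achievable pair with correlation $c$. It lies in $\mathcal P(c)\subseteq\mathcal P(c^+)$. By Sec. IV, it lies in $\mathcal R$ if $p=0$, or if $c$ or $c^+$ is tight.

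Otherwise Lem. VI.4 applies, and $(r_1(\rho),r_2(\rho))\in\mathcal R$ for $0\le\rho\le\rho^*$. There are three cases.

- If $R_2\le r_2(0)$, we use $R_1\le\log(1+p)=r_1(0)$.
- If $r_2(0)<R_2\le r_2(\rho^*)$, we choose $\rho\in(0,\rho^*]$ with $r_2(\rho)=R_2$. Th. V.2 gives $R_1\le r_1(\rho)$.
- If $R_2>r_2(\rho^*)$, the sum-rate bound places the pair on or below the segment from $(r_1(\rho^*),r_2(\rho^*))$ to $(0,\log H_2)$.

In each case the pair lies in $\mathcal R$. ∎

**Corollary VI.6 (Closed-form regimes).** The capacity region is $\mathcal R$ in each of the following cases.

(i) The parameters satisfy
$$(3-4b\,\Re a)P_2>b^2P_1+2b^2-1+2b\,|1-2ab|\sqrt{P_1P_2}.\tag{20}$$

(ii) The gains and the ratio $P_1/P_2$ are fixed, the powers are sufficiently large, and
$$\Re\sigma<\frac34+\frac{|\sigma|^4}{4b^4},\qquad\text{where }\sigma=\frac{b(\sqrt{P_1}+a\sqrt{P_2})}{b\sqrt{P_1}+\sqrt{P_2}}.\tag{21}$$

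*Proof.* (i) Dropping the terms $p|\Delta|^2/2$ and $H_1^2/(2H_2)$ gives
$$F_3\ge|\Delta|^2-b^2H_1+H_2/2.\tag{22}$$
Twice the right side equals
$$(3-4b\,\Re a)P_2-b^2P_1-2b^2+1+2b\sqrt{P_2}\,\Re\big((1-2\bar ab)c\big).$$
Under (20), this is positive for every correlation.

(ii) Condition (21) excludes $\sigma=1$, so $ab\ne1$. Then $H_1/|\Delta|^2$ stays bounded as the powers grow. Hence there is a constant $p_0$ such that $F_2\ge0$ whenever $p\ge p_0$. If $c^+$ is not tight, then $(c^+)^2>P_1-p_0$, so $c/\sqrt{P_1}\to1$ uniformly over such $c$. For these $c$ we have $H_1/H_2\to|\sigma|^2/b^2$ and $|\Delta|^2/H_2\to|1-\sigma|^2$. Therefore, uniformly,
$$\frac{F_3}{H_2}\ge\frac32-2\Re\sigma+\frac{|\sigma|^4}{2b^4}-o(1),$$
which is eventually positive. ∎

For comparison, evaluate $F_1$ and $F_2$ at $c=\sqrt{P_1}$. The condition of [6] fails at high power whenever $|\sigma|<b$ and $\Re\sigma>\frac12+\frac{|\sigma|^2}{2b^2}$. For $|\sigma|\ll b$, the threshold on $\Re\sigma$ thus moves from about $1/2$ to about $3/4$.

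**Theorem VI.7 (Low cognitive power).** Fix $b\ge1$, $P_2>0$ and $a\in\mathbb C$ with $|a|\ne1$. For all sufficiently small $P_1$, the capacity region is $\mathcal R$.

*Proof.* If $|a|>1$, then $F_1>0$ for small $P_1$, so every correlation is tight. Assume $|a|<1$. It suffices to show that the two regions have the same maximum of $R_1+\theta R_2$ for every $\theta>0$.

Put $\lambda=b\sqrt{P_2/P_1}/H^*$ and $\theta_0=1/(1+\lambda)$. Since $p\le2\sqrt{P_1}(\sqrt{P_1}-\Re c)$, we have $\log H_2\le\log H^*-\lambda p$. Together with $R_1\le p$, this gives $(1+\lambda)R_1+R_2\le\log H^*$ for every achievable pair. So $(0,\log H^*)$ is optimal when $\theta\ge\theta_0$.

As $P_1\to0$, we have $\theta_0\to0$ and $\rho_{\max}\to1$. Uniformly in $c$ and in $\rho\in[0,\theta_0]$,
$$L\to a\sqrt{P_2},\quad D_1\to1+|a|^2P_2,\quad D_2\to1+P_2,\quad t\to0,\quad g_1\to1,$$
and $d$ stays bounded. In the limit, (10) reads
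$$|a|^2P_2<\frac{(1+|a|^2P_2)P_2}{1+P_2},$$
which holds because $|a|<1$. For small $P_1$ we therefore have (10), $\rho\le t<1$ and $r_1\ge0$ throughout this range.

Let $\theta<\theta_0$, and take an achievable pair with correlation $c$. We may assume that $p>0$ and that $c$ is not tight. Increase $\rho$ from $0$ until $t=\theta$ or $r_1+r_2=\log H_2$. This happens at some $\rho\in(0,\theta]$. At that value, $(r_1,r_2)\in\mathcal R$ and $R_1+tR_2\le r_1+tr_2$.

If $t=\theta$, we are done. Otherwise $t<\theta<1$ and $R_1+R_2\le r_1+r_2$. A convex combination of the two inequalities gives $R_1+\theta R_2\le r_1+\theta r_2$. ∎

## VII. Numerical Results

The following examples can be checked by hand.

*Example 1.* Take $P_1=10$ and $P_2=1$, as in [6], with $b=2$ and $a=-1+i$. For real $c\ge0$,
$$F_1=-29-6c,\qquad F_2=104+6c-13c^2.$$
Every $c\in[0,3]$ is tight and $c=\sqrt{10}$ is not. So $\mathcal R_{\rm SI}$ is strictly larger than the capacity region. For a correlation $c=x+iy$ with $x\ge3$, we have $|y|\le1$, and (22) gives $F_3\ge10x-8y-18\ge4$. By Th. VI.5, the capacity region is $\mathcal R$.

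*Example 2.* Take $P_1=1$, $P_2=1600$, $b=5$ and $a=0.14+0.02i$. Condition (20) reads $320>74+400\sqrt{0.2}$, which holds. So the capacity region is $\mathcal R$.

On $[0,1]$ we have $F_1\le-1592$ and $F_2\le-496$. Hence no corner of $\mathcal P(c)$ with $0\le c<1$ is achievable. At $R_1=\log2$, the largest primary rate is $\log689$, while $\mathcal R_{\rm SI}$ allows $\log813$. Condition (20) and the negativity of $F_1$ and $F_2$ persist on an open set of channels.

*Example 3.* Take $a=1/2$, $b=10$ and $P_2=1$, so that $ab=5$. As $P_1\to0$, we have $F_1\to-3/4$ and $F_2\to-107.75$. For small $P_1$ no correlation is tight, and Th. VI.7 gives the capacity region.

## VIII. Conclusion

For the complex G-CIFC with $b\ge1$, we characterized the channels on which the "strong interference" bound is tight, and we found the corner point at the maximal cognitive rate. We also showed that superposition coding and binning with partial pre-cancellation achieve capacity in a regime strictly larger than that of [6]. The conditions in Ths. VI.5 and VI.7 are only shown to be sufficient, and the power thresholds in Cor. VI.6(ii) and Th. VI.7 are not explicit. The capacity region for general parameters remains open.
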